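# Blind Scenes of Fast MUSIC with a Stored Gaussian Sketch: A Sharp Threshold at 3K/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast MUSIC locates $K$ targets with an $M$-element uniform linear array by applying the covariance matrix $t+1$ times to a real Gaussian $M\times p$ sketch. Its error bounds treat one scene at a time. We determine when such bounds can hold for all scenes at once, for $K\ge2$. If $p<\lfloor 3K/2\rfloor$, then with probability $1-O(K/M)$ the sketch annihilates a signal direction of some widely separated scene. If $p\ge\lfloor 3K/2\rfloor$ and $M\ge 2K$, this almost surely never happens. In that case, for large $M/K$ and targets a fixed number of beamwidths apart, the worst-case smallest singular value scales as $(K/M)^{K/(2p-3K+2)}$. Consequently, for exact covariances with white noise, fixed signal-to-noise ratio, fixed $K,p,t$ and $M\to\infty$, fast MUSIC is accurate on all such scenes if $p>3K/2-1+K/(2t+1)$. It loses a target in some scene if $p$ is below this value.

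## I. Introduction

Massive-MIMO automotive radars must estimate angles of arrival (AoAs) from hundreds of channels in every frame. MUSIC [2] has the required resolution, but its eigendecomposition is expensive. Li, Wang, Zhang, Cao and Zhao [1] replace that step by randomized low-rank approximation. Their second method starts from a Gaussian matrix $\Pi\in\mathbb R^{M\times p}$ and performs $t$ power iterations. Their Theorems 2 and 3 give a pseudo-spectrum error that decays geometrically in $t$, already for $p=K$.

Like the general theory of randomized subspace iteration [3], [4], these bounds fix the input first and draw $\Pi$ afterwards. A device that stores $\Pi$ needs the opposite order: one matrix must serve every scene. This is impossible for arbitrary signal subspaces. Radar subspaces, however, depend on only $K$ angles, so one may hope to strengthen the bounds of [1] in this way.

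Earlier results do not settle the question. Uniform near-isometry theorems for random projections [5], [6] and for random sampling [7], [8] need $p$ to grow with $\log M$, whereas [1] takes $p$ close to $K$. On a finite grid of angles, a Gaussian sketch loses no rank even at $p=K$, and union bounds control its conditioning [9]. Off the grid, dimension counting in the manner of Wax and Ziskind [10] gives a sufficient condition for full rank. It does not show that real solutions exist when the condition fails, and it gives no quantitative bound. The ambiguity analyses in [11], [12] concern thinned arrays.

Our contributions are as follows, for $K\ge2$ and $M/K$ sufficiently large.

- **An exact threshold.** A Gaussian sketch has full rank on all $K$-target scenes if $p\ge\lfloor3K/2\rfloor$. With even one column fewer, it fails with probability $1-O(K/M)$.
- **An exact exponent.** From the threshold on, the worst-case smallest singular value over separated scenes has exponent $K/(2p-3K+2)$ in $K/M$. The constants in our upper and lower bounds depend only on the failure probability.
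- **The limit for fast MUSIC.** For exact covariances with white noise, fixed signal-to-noise ratio (SNR) and growing $M$, we identify the fixed pairs $(p,t)$ that are uniformly accurate, apart from one boundary case.

The existence proofs plant a nearly null vector in the sketch and compare the planted and Gaussian laws by a second moment. This device was used for sparse vectors in [13], and it is a form of the energy method for hitting probabilities [14]. The case $K=p=1$ of our problem is the minimum modulus of a random trigonometric polynomial [15].

Section II gives the model and Section III the bounds. Section IV discusses their scope, and Section V concludes. Proofs are in the Appendix.

*Notation.* We write $e(x)=\exp(2\pi\mathrm jx)$. Frequencies lie in $\mathbb R/\mathbb Z$ with the wrap-around distance. The norm $\|\cdot\|$ is Euclidean or spectral, and $\sigma_i$ is the $i$-th largest singular value. The letter $C$ denotes absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

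## II. Subspace Methods with a Stored Sketch

### A. System Model

With half-wavelength spacing, an AoA $\theta$ has frequency $\omega=\frac12\sin\theta$ and unit steering vector
$$a(\omega)=M^{-1/2}\big(e(n\omega)\big)_{n=0}^{M-1}.$$
A *scene* is a set of $K\ge2$ distinct frequencies, with steering matrix $A=[a(\omega_1),\dots,a(\omega_K)]$. It is *resolved* if its frequencies are at least $4b/M$ apart, where $b$ is an absolute constant fixed after Lemma 1. Resolved scenes satisfy $\frac12I\preceq A^HA\preceq\frac32I$.

Let $\mathcal S_\gamma$ be the class of covariances
$$S=ARA^H+\sigma^2I,\qquad R\succ0,\quad\sigma>0,$$
of resolved scenes with $\sigma_{K+1}(S)/\sigma_K(S)\le\gamma$. A fixed per-element SNR corresponds to $\gamma$ of order $1/M$. If $U$ is an orthonormal basis of $\operatorname{range}A$, the MUSIC pseudo-spectrum is
$$P(\theta)=\big(1-\|U^Ha(\omega)\|^2\big)^{-1}.$$
It is at least 1 everywhere and infinite at the targets, so we measure errors in $1/P\in[0,1]$.

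### B. Fast MUSIC

Let $p\ge K$. Unless stated otherwise, $\Pi\in\mathbb R^{M\times p}$ has i.i.d. $\mathcal N(0,1)$ entries. Method 2 of [1] computes an orthonormal basis $V$ of $\operatorname{range}(S^t\Pi)$ and forms
$$\tilde S=SV(V^HSV)^{-1}V^HS.$$
The approximate pseudo-spectrum $\tilde P$ uses the $K$ leading eigenvectors $\tilde U$ of $\tilde S$ in place of $U$.

### C. Blind Scenes and the Margin

A scene is *blind* for $\Pi$ if $\operatorname{rank}(\Pi^TA)<K$. The *margin* of $\Pi$ is
$$s_K(\Pi)=\min\big\{\|\Pi^Tf\|/\sqrt p\ :\ \|f\|=1,\ f\in\operatorname{range}A\text{ for some resolved scene}\big\}.$$
Throughout, we put
$$d=2p-3K+2.$$
Note that $d\ge1$ exactly when $p\ge\lfloor3K/2\rfloor$.

## III. Performance Bounds for a Stored Sketch

### A. The Threshold for Blind Scenes

**Theorem 1.** *Let $M\ge2K$.*

*(a) If $p\ge\lfloor3K/2\rfloor$, then almost surely no scene, resolved or not, is blind.*

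*(b) If $p<\lfloor3K/2\rfloor$, then with probability at least $1-CK/M$ there is a blind scene whose frequencies are at least $1/(8K)$ apart and whose AoAs lie in $(0^\circ,35^\circ)$.*

Part (a) is a dimension count, and the substance is part (b). Its targets are of order $M/K$ beamwidths apart, so the failure is unrelated to super-resolution. The proof is in Appendix C.

### B. Lower and Upper Bounds on the Margin

**Theorem 2.** *For every $\delta\in(0,1)$ there is $C_\delta$, depending only on $\delta$, with the following property. If $M\ge C_\delta K$ and $p\ge\lfloor3K/2\rfloor$, then with probability at least $1-\delta$,*
$$\frac1{C_\delta}\Big(\frac{K}{C_\delta M}\Big)^{K/d}\ \le\ s_K(\Pi)\ \le\ C_\delta\Big(\frac{C_\delta K}{M}\Big)^{K/d}.$$

The theorem covers the whole range from the threshold to $p$ of order $K\log(M/K)$, where the margin becomes constant. The proof is in Appendix D.

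### C. Bounds on the Pseudo-Spectrum

The next result is deterministic. It shows that the margin governs the worst-case error from both sides.

**Theorem 3.** *Let $\Pi$ be any real matrix of full column rank. Let $M\ge4bK$, $s=s_K(\Pi)$ and $0<\gamma\le1/4$.*

*(a) If $s>0$, then for all $S\in\mathcal S_\gamma$, all $t\ge0$ and all $\theta$,*
$$\Big|\frac1{\tilde P(\theta)}-\frac1{P(\theta)}\Big|\le\frac{4\gamma^{t+1}\|\Pi\|}{s\sqrt p}.$$

*(b) For every $\lambda\ge1$ there is $S\in\mathcal S_\gamma$ with $\sigma_1(S)/\sigma_K(S)=\lambda$, and a target $\theta_k$ of its scene, such that for all $t\ge0$,*
$$\frac1{\tilde P(\theta_k)}\ge1-2K\Big(\lambda^{-t-1}+\frac{s\sqrt p}{\gamma^{t+1}\sigma_p(\Pi)}\Big)^2.$$
*Part (b) also holds if all $p$ eigenvectors in the range of $\tilde S$ are kept.*

When $s=0$ and $\lambda=2$, part (b) gives $\tilde P(\theta_k)\to1$ as $t\to\infty$, however high the SNR. Further iterations erase the weaker target. Hence, below the threshold, no bound that decays with $t$ can hold uniformly over scenes. The proof is in Appendix E.

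### D. Choice of $p$ and $t$

**Corollary 1.** *Fix $K$, $p$, $t$ and $\gamma_0>0$. As $M\to\infty$, the worst-case error*
$$\sup_{S\in\mathcal S_{\gamma_0/M}}\ \sup_\theta\big|1/\tilde P(\theta)-1/P(\theta)\big|$$
*tends in probability to $0$ if $p>p^*$, and to $1$ if $p<p^*$, where*
$$p^*=\frac{3K}2-1+\frac K{2t+1}.$$

The run-time experiment of [1] uses $K=10$, $p=12$ and $t=2$, which is below the threshold of Theorem 1. For $K=10$ and $t=2$, the corollary gives success for $p\ge17$ and failure for $p\le15$. The choice $t=0$, $p=25$ also succeeds. It uses 25 products with $S$, against 36 for $p=12$, $t=2$.

## IV. Discussion

### A. Compressive Arrays

Suppose a receiver sees a single noiseless snapshot through the combiner $\Pi^T$. It distinguishes all signals with at most $k$ sources exactly when no $2k$-target scene is blind. By Theorem 1, for large $M/k$ a Gaussian combiner needs exactly $3k$ outputs for this, with high probability. On a fixed grid, $2k$ outputs suffice.

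### B. Other Sketches

The threshold is a property of Gaussian sketches. The first $K$ columns of the identity have no blind scene, by the Vandermonde determinant.

A polynomial loss of margin is nevertheless unavoidable, by a standard packing argument. Let $\|\Pi\|_F^2\le Mp$, put $k=\lfloor K/2\rfloor$, and let $M$ be large in terms of $K$. The steering vectors on a resolved subgrid of $\mathbb Z/M$ are orthonormal, so we can find $M/C$ of them with $\|\Pi^Ta\|\le C\sqrt p$. The images of their $k$-element sums lie in a ball of radius $Ck\sqrt p$ in $\mathbb R^{2p}$. Comparing volumes and subtracting the two sums with the closest images gives
$$s_K(\Pi)\le C_KM^{-k/(2p)},$$
where $C_K$ depends only on $K$. For $p\ge3K$, the Gaussian exponent is therefore within a factor of 6 of the best possible for any stored sketch.

### C. Limits of the Results

Theorem 3 and Corollary 1 concern exact covariances and exact arithmetic. Finite-snapshot noise or rounding perturbs the signal subspace and may let the iteration escape a blind scene. We do not quantify that effect. Theorems 1 and 2 concern the sketch alone. Our constants are not evaluated numerically, and Corollary 1 does not cover $p=p^*$.

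## V. Conclusion

In the exact-covariance model with large $M/K$, the geometric convergence of fast MUSIC can be made uniform over resolved scenes exactly when the Gaussian sketch has at least $\lfloor3K/2\rfloor$ columns. The price is a factor with exponent $K/(2p-3K+2)$ in $M/K$, and this exponent cannot be improved. The best exponent over all stored sketches remains open.

## Appendix

### A. Analysis of Steering Vectors

A *doublet* on an arc is a linear combination of two steering vectors with frequencies in that arc, or a limit of such combinations. The next lemma is a version, uniform in the number of clusters, of the known near-orthogonality of cluster subspaces [16].

**Lemma 1.** *(i) With $\chi=\min(1,M|\omega-\omega'|)$,*
$$\|ca(\omega)+c'a(\omega')\|\asymp|c+c'|+\chi|c'|.$$

*(ii) Let $\Delta\ge1/M$. Let the $h_k$ be doublets on arcs of length at most $2\Delta$ and mutual distance at least $\Delta$. Then*
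$$\Big|\,\Big\|\sum_kh_k\Big\|^2-\sum_k\|h_k\|^2\Big|\le\frac C{M\Delta}\sum_k\|h_k\|^2.$$

*Proof.* (i) The Dirichlet kernel gives $1-|a(\omega)^Ha(\omega')|^2\asymp\chi^2$, so the norm is at least $\chi|c'|/C$. Also, $\|a(\omega)-a(\omega')\|\le2\pi\chi$, so the norm differs from $|c+c'|$ by at most $2\pi\chi|c'|$. These two facts give (i).

(ii) By (i), $h_k$ is a sum of at most two vectors with entries $M^{-1/2}e(n\nu_k)\phi_k(n/M)$, where $\nu_k$ is in the arc and $\|\phi_k\|_{C^2[0,1]}\le C\|h_k\|$. Two summations by parts give
$$\frac1M\sum_{n=0}^{M-1}e(nx)\psi(n/M)=\frac{e(Mx)\psi(1)-\psi(0)}{M(e(x)-1)}+O\Big(\frac{\|\psi\|_{C^2}}{M^2|x|^2}\Big).$$
Apply this with $x=\nu_l-\nu_k$ and $\psi=\bar\phi_k\phi_l$. In the denominator, replace $\nu_k,\nu_l$ by the arc centres $x_k,x_l$. The total error for the pair $(k,l)$ is at most
$$\frac{C\Delta\,\|h_k\|\|h_l\|}{M|x_l-x_k|^2}.$$
By Schur's test, these errors sum to at most $C(M\Delta)^{-1}\sum\|h_k\|^2$.

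The main terms are a bounded number of forms
$$\frac1M\sum_{k\ne l}\frac{\bar y_kz_l}{\sin\pi(x_l-x_k)},\qquad |y_k|,|z_k|\le C\|h_k\|.$$
For $\Delta$-separated points, the matrix with zero diagonal and entries $1/\sin\pi(x_l-x_k)$ has norm at most $1/\Delta$ [17]. This proves (ii). ∎

Fix an integer $b\ge2$ such that the factor $C/(M\Delta)$ in (ii) is at most $1/2$ when $\Delta=b/M$.

### B. Analysis of a Planted Sketch

Assume $M\ge CK$. For $k=1,\dots,K$, let $J_k$ be the arc with centre $k/(4K)$ and length $1/(16K)$. Let $J_k^+$ be the concentric arc of twice that length.

Lemma 1(ii) applies to the $2K$ arcs $\pm J_k^+$, with error factor $\kappa=CK/M\le1/3$. Let $h=\sum h_k$ and $g=\sum g_k$, where $h_k,g_k$ are doublets on the same two frequencies of $J_k^+$. Polarization gives
$$\Big|h^Hg-\sum_k h_k^Hg_k\Big|,\ \ |h^Tg|\ \le\ \kappa\Big(\sum_k\|h_k\|^2\sum_k\|g_k\|^2\Big)^{1/2}.\tag{1}$$
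Since $2\|\operatorname{Re}h\|^2=\|h\|^2+\operatorname{Re}h^Th$, it follows that
$$\|\operatorname{Re}h\|\ge\|h\|/2.\tag{2}$$

Draw $\omega_k$ uniformly from $J_k$ and $c_k$ uniformly from the annulus $1\le\sqrt K|c_k|\le2$, all independently. Put $f=\sum c_ka(\omega_k)$, so that $1/2\le\|f\|\le3$. Let $Q\in\mathbb R^{M\times2}$ be an orthonormal basis of the plane spanned by $\operatorname{Re}f$ and $\operatorname{Im}f$.

For $0<\epsilon<1$, the *planted law* $\mathbb P_\epsilon$ is the law of
$$\Pi=G-(1-\epsilon)QQ^TG,$$
where $G$ is an independent standard Gaussian matrix. Thus $\Pi^Tf=\epsilon G^Tf$. The density of $\mathbb P_\epsilon$ with respect to the Gaussian law $\mathbb P$ is
$$\Lambda=\mathbb E_f\,\epsilon^{-2p}\exp\big(-\tfrac12(\epsilon^{-2}-1)\|Q^T\Pi\|_F^2\big).$$
By Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$\mathbb P(\mathcal E)\ge\mathbb P_\epsilon(\mathcal E)^2/\mathbb E\Lambda^2.\tag{3}$$

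**Lemma 2.** *There are absolute constants $C$ and $C_0\ge1$ such that the following holds with $r_0=(4C_0)^{-1/2}$. If $M\ge Ke^{Cp/K}$ and $\epsilon\le r_0$, then*
$$\mathbb E\Lambda^2\le1+\frac KMe^{Cp/K}+C^p\sum_rr^{-d}\Big(\frac KM\Big)^{K(1-C_0r^2)}.$$
*The sum is over those $r\in\{r_0,r_0/2,r_0/4,\dots\}$ with $r\ge\epsilon$.*

*Proof.* Let $f'$ be an independent copy of $f$. Let $\rho=\rho_1\ge\rho_2$ be the cosines of the principal angles between their planes. A Gaussian integral gives
$$\mathbb E\Lambda^2=\mathbb E\prod_{i=1}^2\big(1-(1-\epsilon^2)^2\rho_i^2\big)^{-p/2}\le\mathbb E\max(1-\rho^2,\epsilon^2)^{-p}.\tag{4}$$

*Close pairs.* Suppose $1-\rho^2\le r^2\le1$. Then some unit vector $\operatorname{Re}(\beta f')$ is within $r$ of some $\operatorname{Re}(\alpha f)$. By (2), $\|f'-zf\|\le Cr$ for $z=\alpha/\beta$, and $|z|\le C$. We may take $z$ from a fixed net of $Cr^{-2}$ points. By Lemma 1(ii), the variables
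$$\xi_k=\sqrt K\,\|c_k'a(\omega_k')-zc_ka(\omega_k)\|$$
then satisfy $\sum\xi_k^2\le CKr^2$.

Fix $f$ and $z$, so that the $\xi_k$ are independent. Let $x_0$ be a small absolute constant. By Lemma 1(i), $\xi_k\le x\le x_0$ forces $|\omega_k'-\omega_k|\le Cx/M$. Given $\omega_k'$, it also confines $c_k'$ to a disc of radius $x/\sqrt K$. Hence $\mathbb P(\xi_k\le x)\le Cx^3K/M$ for $x\le x_0$, and
$$\mathbb E\big[e^{-\xi_k^2/r^2};\ \xi_k\le x_0\big]\le Cr^3K/M.$$

If $\sum\xi_k^2\le CKr^2$, at most $C_0r^2K$ indices have $\xi_k>x_0$; this defines $C_0$. Sum over the at most $2^K$ sets of such indices, apply the exponential Markov inequality to the other indices, and sum over $z$. Since $r^{-r^2}$ is bounded, we obtain for $r\le r_0$
$$\mathbb P(1-\rho^2\le r^2)\le C^Kr^{3K-2}(K/M)^{K(1-C_0r^2)}.$$
A dyadic decomposition now bounds the contribution of $\{1-\rho^2\le r_0^2\}$ to (4) by the last term of the lemma.

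*Other pairs.* Their contribution is at most $\mathbb E\exp(p\rho^2/r_0^2)$. By (2),
$$\rho\le C\big(|Y|+|f^Hf'-Y|+|f^Tf'|\big),\qquad Y=\sum_k\bar c_kc_k'\,a(\omega_k)^Ha(\omega_k').$$
By Hölder's inequality, it suffices to show that
$$m(\lambda):=\mathbb Ee^{\lambda Z^2}\le1+(K/M)e^{Cp/K}$$
when $\lambda$ is an absolute multiple of $p$ and $Z$ is the real or imaginary part of one of the three terms.

For the second and third terms, condition on everything except the signs of the $c_k$. By (1), $Z$ is then a Rademacher sum with variance at most $v=C\kappa^2/K$. Thus $m(\lambda)\le(1-2\lambda v)^{-1/2}$, which suffices.

For the first term, $Z=\sum Z_k$ with independent symmetric summands and $|Z_k|\le4/K$. The identity $\int_0^1|a(\omega)^Ha(\omega')|^2d\omega'=1/M$ gives $\sum\mathbb EZ_k^2\le256/M$.

Put $\phi(y)=ye^{\lambda y^2}$. The function $\phi'$ is convex, and $|(\log\phi')'|\le24\lambda$ on $[-4,4]$. With $v=256e^{96\lambda/K}/M$, the mean value theorem and Jensen's inequality give
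$$m'=\sum_k\mathbb E\,Z_k\big(\phi(Z)-\phi(Z-Z_k)\big)\le v\,\mathbb E\phi'(Z)=v(m+2\lambda m').$$
The hypothesis on $M$ ensures $4\lambda v\le1$. Hence $m'\le2vm$, and $m(\lambda)\le e^{2\lambda v}$. This completes the proof. ∎

### C. Proof of Theorem 1

*Part (a).* Unit vectors that are combinations of at most $K$ steering vectors form, modulo phase, a semialgebraic set of dimension at most $3K-2$. If $\operatorname{Re}f$ and $\operatorname{Im}f$ are linearly independent, then $\Pi^Tf=0$ imposes $2p>3K-2$ independent linear conditions on $\Pi$.

Otherwise $f$ is real after a change of phase. Any $2K$ distinct steering vectors are independent, so the terms of $f$ come in conjugate pairs, except for real terms at frequencies $0$ and $1/2$. Such unit vectors form a set of dimension at most $\lfloor3K/2\rfloor-1<p$, and each imposes $p$ conditions.

In both cases, the matrices $\Pi$ concerned form a semialgebraic set of dimension less than $Mp$. This set has probability zero.

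*Part (b).* We may assume $M\ge CK$. Here $d\le0$ and $p\le3K/2$. Take $\epsilon=M^{-30p}$. Since $K\ge2$, Lemma 2 gives
$$\mathbb E\Lambda^2\le1+CK/M+C^K(K/M)^{3K/4}\log M\le1+CK/M.$$
By (3), it remains to find a blind scene with planted probability at least $1-CK/M$.

Condition on the planted vector $f$, and put $q=2(p-K+1)\le K$. Keep $c_1$ fixed, perturb $c_2,\dots,c_K$ by complex amounts, and perturb $M\omega_1,\dots,M\omega_q$ by real amounts. This gives a family $f_y$ with $y\in\mathbb R^{2p}$. Define
$$F(y)=\Pi^Tf_y\in\mathbb C^p\cong\mathbb R^{2p}.$$
The columns of $DF(0)$ are the pairs $\Pi^Ta(\omega_k),\ \mathrm j\Pi^Ta(\omega_k)$ for $k\ge2$, followed by $c_k\Pi^T\dot a(\omega_k)/M$ for $k\le q$. Here $\dot a$ is the derivative of $a$.

Consider the vectors $f$, $a(\omega_k)$ for $k\ge2$, and $c_k\dot a(\omega_k)/M$ for $k\le q$. By Lemma 1 and (2), their real and imaginary parts form a matrix with smallest singular value at least $1/(CK)$.

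Given $\Pi^Tf$, the planted and Gaussian laws of $\Pi$ agree. Reveal the images of the other listed vectors in order. Each is conditionally Gaussian in $\mathbb R^{2p}$, with covariance at least $(CK)^{-2}I$. Its distance from the span of the preceding columns is therefore at least $M^{-3}$, except with probability $CKM^{-3}$. The column $\mathrm j\Pi^Ta(\omega_k)$ has the same distance from its predecessors as $\Pi^Ta(\omega_k)$, because the earlier pairs span a complex subspace.

Markov's inequality also gives $\|\Pi\|\le\|G\|_F\le M$, except with probability $p/M$. So, with probability at least $1-CK/M$,
$$|\det DF(0)|\ge M^{-6p},\qquad\|F(0)\|\le3M\epsilon,$$
and the first two derivatives of $F$ are bounded by $M^3$ on the unit ball. Consequently $\|DF(0)^{-1}\|\le M^{12p}$.

The map $y\mapsto y-DF(0)^{-1}F(y)$ is then a contraction of the ball of radius $M^{-15p}$ into itself. Its fixed point satisfies $\Pi^Tf_y=0$. The coefficient $c_1$ is nonzero, and the frequencies of $f_y$ lie in the arcs $J_k^+$. These arcs are $1/(8K)$ apart and satisfy $0<\sin\theta\le9/16$, as required. ∎

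### D. Proof of Theorem 2

Since $p/d\le\frac12+\frac{3K}{2d}$, it suffices to prove both bounds with a factor of the form $C_\delta^{p/d}$ in front of $(K/M)^{K/d}$, or its reciprocal.

**Upper bound.** Put $\epsilon_0=(K/M)^{K/d}$ and $\epsilon=B^{p/d}\epsilon_0$, with $B$ large in terms of $\delta$. If $\epsilon>r_0$, Markov's inequality for one fixed vector proves the claim.

Otherwise $K/M\le B^{-p/K}$. So Lemma 2 applies, and its second term is at most $e^C/B$. For $\epsilon\le r\le r_0$,
$$r^{-d}(K/M)^{K(1-C_0r^2)}=\big((\epsilon_0/r)^{1-C_0r^2}\,r^{-C_0r^2}\big)^d\le C^d(\epsilon_0/r)^{3d/4}.$$
The third term is thus at most $C^pB^{-3p/4}$, and $\mathbb E\Lambda^2\le1+\delta/8$ for large $B$. Under the planted law, $s_K(\Pi)\le\epsilon\sqrt{8/\delta}$ with probability at least $1-\delta/8$. By (3), the same inequality has Gaussian probability at least $1-\delta/2$.

**Lower bound.** A real sketch is more likely to be small on nearly real vectors, so these must be counted separately.

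*Step 1: patterns.* Given a resolved scene, round $M\omega_k$ to the nearest $m_k\in\mathbb Z_M$. Call $m=\{m_k\}$ its *pattern*, and let $I_k$ be the arc with centre $m_k/M$ and length $1/M$. Define the cone
$$\mathcal C_m=\Big\{\sum_kf_k:\ f_k=c_ka(\omega_k),\ c_k\in\mathbb C,\ \omega_k\in I_k\Big\}.$$
By Lemma 1, the coordinates $\big(c_k,\,|c_k|(M\omega_k-m_k)\big)$ identify $\mathcal C_m$ with a subset of $\mathbb R^{3K}$, with absolute bi-Lipschitz constants.

Call $k$ and $l$ *partners* if $|m_k+m_l|\le b$ in $\mathbb Z_M$. Each index has at most one partner, possibly itself. Suppose there are $u$ pairs of distinct partners, $v\le2$ self-partners and $w$ other indices, so that $2u+v+w=K$. Since $\binom Mi\le e^K(M/K)^i$, there are at most $C^K(M/K)^{u+w}$ patterns of this type.

If $k$ has partner $l$, let $B_k$ be the shortest arc containing $I_k\cup(-I_l)$. Otherwise let $B_k=I_k$. The arcs $\pm B_k$ have length at most $2b/M$, and any two are equal or at least $b/M$ apart. For a self-partner, $B_k$ contains a point $\nu_k\in\{0,1/2\}$.

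For $f\in\mathcal C_m$, define the real vector
$$f^\circ=\sum_{\text{partners }k<l}(f_k+\bar f_k)+\sum_{\text{self-partners }k}\operatorname{Re}(c_k)\,a(\nu_k).$$
For a self-partner, Lemma 1(i) gives $\|f_k-\operatorname{Re}(c_k)a(\nu_k)\|\le C\|f_k-\bar f_k\|$. Applying Lemma 1(ii) to $f-\bar f$ and to $f-f^\circ$ therefore yields
$$\|f-f^\circ\|\le C\|\operatorname{Im}f\|.\tag{5}$$

The vectors $f^\circ$ form a real cone $\mathcal R_m$. It is bi-Lipschitz to a subset of $\mathbb R^D$, where
$$D=3u+v\le\lfloor3K/2\rfloor\le p.$$
Each type gives at most $C^K(M/K)^u$ distinct real cones.

*Step 2: local Lipschitz constants.* A difference of two elements of $\mathcal C_m\cup\mathcal R_m$ is a sum of doublets $h_k$ on the arcs $B_k$. By Lemma 1(i), $h_k$ has entries $a(m_k/M)_n\,\phi_k(n/M)$, where the $i$-th Taylor coefficient of $\phi_k$ has modulus at most $C^{i+1}\|h_k\|/i!$.

Put $T=\operatorname{diag}(n/M)$ and $A_m=[a(m_k/M)]_k$. For $f,g\in\mathcal C_m\cup\mathcal R_m$, it follows that
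$$\|\Pi^T(f-g)\|\le L_m\sqrt p\,\|f-g\|,\qquad L_m=\frac1{\sqrt p}\sum_{i\ge0}\frac{C^{i+1}}{i!}\|\Pi^TT^iA_m\|.$$
As a function of $\Pi$, $L_m$ is a seminorm with mean at most $C$ and Lipschitz constant at most $C/\sqrt p$. Let $\ell_m$ be the least power of two that is at least $\max(1,L_m)$.

Symmetric convex sets are positively correlated under a centred Gaussian law [18]. Combining this with Gaussian concentration gives, for any fixed $f$, $x$ and $\ell$,
$$\mathbb P\big(\|\Pi^Tf\|\le x,\ \ell_m=\ell\big)\le C^pe^{-p\ell^2/C}\,\mathbb P\big(\|\Pi^Tf\|\le x\big).\tag{6}$$
We also use $\sum_\ell\ell^{4p}e^{-p\ell^2/C}\le C^p$, where $\ell=1,2,4,\dots$.

*Step 3: real vectors.* For $r\le1$, an $r$-separated set of unit vectors in $\mathcal R_m$ has at most $C^Kr^{1-D}$ elements. To see this, multiply them by $r$-spaced numbers in $[1,2]$ and use the volume bound $(C/r)^D$. A real unit vector $g$ satisfies $\mathbb P(\|\Pi^Tg\|\le x\sqrt p)\le(Cx)^p$.

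For each real cone, fix one pattern $m$ producing it. On the event $\ell_m=\ell$, use a net of radius $x/\ell$ and apply (6). For $x\le1$, the probability that some unit vector $g$ in a real cone of type $(u,v)$ has $\|\Pi^Tg\|\le x\sqrt p$ is at most
$$C^p(M/K)^ux^{p-D+1}.$$
Define $x_{u,v}$ by $(M/K)^ux_{u,v}^{p-D+1}=B_1^{-p}$, with $B_1$ large in terms of $\delta$. There are at most $3K$ types. So, with probability at least $1-\delta/4$,
$$\|\Pi^Tg\|\ge x_{u,v}\sqrt p\,\|g\|\quad\text{on every real cone, of every type }(u,v).\tag{7}$$

*Step 4: complex vectors.* Define $\epsilon$ by $(M/K)^K\epsilon^d=B_2^{-p}$, with $B_2\ge1$ to be chosen. Rotate the phase of each unit $f\in\mathcal C_m$ so that $\operatorname{Re}f\perp\operatorname{Im}f$ and $\|\operatorname{Im}f\|\le\|\operatorname{Re}f\|$. Its *level* $\eta\le1$ is the least integer power of two that is at least $\max(\|\operatorname{Im}f\|,\epsilon)$.

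The images of the real and imaginary parts are independent, so
$$\mathbb P\big(\|\Pi^Tf\|\le2\epsilon\sqrt p\big)\le(C\epsilon^2/\eta)^p.\tag{8}$$
When $\|\operatorname{Im}f\|<\epsilon$, the real part alone gives this bound.

Let $r\le\eta$. By (5), the set $\{g\in\mathcal C_m:\|g\|\le2,\ \|\operatorname{Im}g\|\le4\eta\}$ is covered by $(C/\eta)^D$ balls of radius $C\eta$. It thus contains at most $C^K\eta^{-D}(\eta/r)^{3K}$ points that are $r$-separated.

Now take unit vectors of level $\eta$ that are $r$-separated modulo phase. Multiply each by $\eta/(Cr^2)$ scalars that are $r$-separated in $\{1\le|z|\le2,\ |\arg z|\le\eta\}$. The products are $r$-separated and lie in the set above. Hence the vectors of level $\eta$ have, modulo phase, an $r$-net of size at most
$$C^K\eta^{3K-D-1}r^{-(3K-2)}.\tag{9}$$

Suppose that (7) holds and that $f$ has level $\eta$ and $\|\Pi^Tf\|\le\epsilon\sqrt p$. We claim that
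$$\eta\ge x_{u,v}/(C\ell_m).\tag{10}$$
This is clear if $\eta\ge1/C$. Otherwise (5) gives $\|f^\circ\|\ge1/2$ and $\|\Pi^Tf^\circ\|\le C\ell_m\eta\sqrt p$, so (7) implies (10).

*Completion of the proof.* Use (6), (8) and (9) with $r=\epsilon/\ell$. For given $m,\eta,\ell$, the probability that $\ell_m=\ell$ and some $f$ of level $\eta$ has $\|\Pi^Tf\|\le\epsilon\sqrt p$ is at most
$$C^pe^{-p\ell^2/C}\ell^{3K-2}\,\epsilon^d\,\eta^{3K-D-1-p}\ \le\ C^pe^{-p\ell^2/C}\ell^{3K-2}\,\epsilon^d\,\eta^{-(p-D+1)},$$
because $2D\le3K$. The sum of $\eta^{-(p-D+1)}$ over the levels allowed by (10) is at most $(C\ell)^{p+1}B_1^p(M/K)^u$.

Summing over $\ell$, patterns and types, and using $2u+w\le K$, gives a total of at most
$$(CB_1)^p(M/K)^K\epsilon^d=(CB_1/B_2)^p.$$
This is below $\delta/4$ for large $B_2$. Thus $s_K(\Pi)\ge\epsilon$ with probability at least $1-\delta/2$. ∎

### E. Proofs of Theorem 3 and Corollary 1

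*Part (a).* The argument uses the standard comparison matrix from [1], [3], [4]. Normalize $\sigma_K(S)=1$, and choose $U$ so that $SU=U\Sigma$ with $\Sigma\succeq I$ diagonal. Let $U_\perp$ span the orthogonal complement, and put
$$\zeta=\frac{\gamma^{t+1/2}\|\Pi\|}{s\sqrt p}.$$
We have $\tilde S=S^{1/2}HS^{1/2}\preceq S$, where $H$ is the orthogonal projector onto $\operatorname{range}(S^{t+1/2}\Pi)$. That range contains the columns of
$$S^{t+1/2}\Pi(U^H\Pi)^\dagger\Sigma^{-t}=U\Sigma^{1/2}+E,\qquad U^HE=0,\quad\|E\|\le\zeta.$$
On their span, the Rayleigh quotient of $S$ is at least $1/(1+\zeta^2)$. Since $\tilde S$ and $HSH$ have the same eigenvalues, $\sigma_K(\tilde S)\ge1/(1+\zeta^2)$.

Let $\vartheta=\|U_\perp^H\tilde U\|=\|UU^H-\tilde U\tilde U^H\|$. It suffices to show that $\vartheta\le4\sqrt\gamma\,\zeta$. From $\sigma_K(\tilde S)\tilde U\tilde U^H\preceq S$ we get $\vartheta^2\le\gamma(1+\zeta^2)$, which settles the case $\zeta\ge1$.

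If $\zeta<1$, then $\sigma_K(\tilde S)\ge1/2$, and
$$\|U_\perp^H\tilde SU\|=\|U_\perp^HS^{1/2}(I-H)U\Sigma^{1/2}\|\le\sqrt\gamma\,\zeta.$$
Multiplying the eigenvector equation for $\tilde U$ by $U_\perp^H$ gives $\vartheta/2\le\sqrt\gamma\,\zeta+\gamma\vartheta$. Since $\gamma\le1/4$, the claim follows.

*Part (b).* Take a resolved scene and a unit vector $f$ that attain the margin. Since $\|A^Hf\|^2\ge1/2$, some $a=a(\omega_k)$ has $|a^Hf|^2\ge1/(2K)$. Put
$$S=\lambda(UU^H-aa^H)+aa^H+\gamma(I-UU^H)\in\mathcal S_\gamma.$$
Let $f_\Pi$ be the orthogonal projection of $f$ onto $\operatorname{range}\Pi$, so that $\|f_\Pi\|\le s\sqrt p/\sigma_p(\Pi)$.

The vector $g=S^{-t-1}(f-f_\Pi)$ is orthogonal to $\operatorname{range}(S^{t+1}\Pi)=\operatorname{range}\tilde S$. Therefore
$$|a^Hf|\,\|\tilde U^Ha\|\le\|g-(a^Hf)a\|\le\lambda^{-t-1}+\gamma^{-t-1}\|f_\Pi\|.$$
Squaring proves (b). ∎

*Proof of Corollary 1.* For fixed $p$, all singular values of $\Pi/\sqrt M$ tend to 1 in probability.

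If $p>p^*$, then $d\ge1$ and $K/d<t+\frac12$. By Theorems 2 and 3(a), the error is $O(M^{K/d-t-1/2})$ in probability, so it tends to 0.

If $p<p^*$, then either $d\le0$, or $d\ge1$ and $K/d>t+\frac12$. Theorem 1(b) or Theorem 2, respectively, gives $s_K(\Pi)M^{t+1/2}\to0$ in probability. Apply Theorem 3(b) with $\lambda\to\infty$ and use $1/P(\theta_k)=0$. ∎
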